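# A Short Proof of False-Alarm Control for Monitoring-by-Betting via Deflated Wealth

Claude

*Autonomous unpublished manuscript*

## Abstract

A monitor that learns what to look for needs a false-alarm guarantee that survives the learning. Zhou et al. (2026) prove such a guarantee for a betting detector centered on a calibration set of size $m$: the detector is an *asymptotic e-detector*, so its average run length is controlled as $m\to\infty$. Their proof bounds the calibration error accumulated up to the alarm, using a martingale decomposition, a uniform integrability assumption, and Vitali's theorem. We give a shorter proof that divides the wealth by a factor measuring this error. The error then multiplies the wealth at the alarm, which is bounded, instead of the time of the alarm, which need not be. The proof consists of a one-step inequality, a telescoping sum, and bounded convergence. It gives the full theorem without uniform integrability. A brief additional argument also removes the Glivenko–Cantelli assumption and gives an $O(m^{-1/2})$ rate.

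## 1 Introduction

Teams that monitor a deployed AI system rarely know in advance how its data will change. Monitoring-by-betting, proposed by Zhou et al. [1], lets them learn this from the stream. At each step, a bettor uses past observations to choose a witness function, and bets that the next observation will score above the pre-change mean. An alarm is raised when the bettor's wealth reaches $1/\alpha$. If the pre-change mean is known, the average run length to a false alarm ($\mathrm{ARL}_0$) is at least $1/\alpha$ [2, 3].

In practice, the mean is estimated from a single calibration set, so each bet may be slightly unfair. The main theorem of [1] says that the effect vanishes as the calibration set grows. Its proof bounds the bettor's total advantage by a multiple of

$$
(\text{time of the alarm})\times(\text{calibration error}).
$$

These two factors are dependent, and the first need not be bounded. To show that the product has small expectation, the authors assume that the alarm times are uniformly integrable and apply Vitali's convergence theorem.

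This raises a question: *can false alarms be controlled without studying the tail of the alarm time?* We show that they can, by changing the unit in which wealth is recorded.

> **Deflated-Game.** At each time $t$ up to the alarm:
>
> 1. Before the observation arrives, an analyst who knows the pre-change distribution sets a deflator $D_t\ge1$ according to the largest calibration error so far.
> 2. The bettor plays as usual, and the analyst records the wealth $M_t$ as $M_t/D_t$.

The analyst appears only in the proof, and the detector is unchanged. Deflated wealth gains at most one unit per step in expectation, as it would in a fair game. Undoing the deflation at the alarm costs at most a multiple of

$$
(\text{wealth at the alarm})\times(\text{calibration error}).
$$

The first factor is now bounded by a constant, because the wealth was below the threshold one step earlier and a bet can at most double the amount held. The theorem follows.

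## 2 Related work

**Run-length bounds for changepoint detectors.** Under the null, the classical Shiryaev–Roberts statistic minus elapsed time is a martingale, which gives a lower bound on $\mathrm{ARL}_0$ [2]. E-detectors [3] extend this argument to nonparametric problems, and Ramdas [4] studies the weaker requirement that their defining inequality hold only at threshold crossings. The closest work to ours is [1], which contains the only earlier proof of Theorem 1 that we know of. We take from it the detector, the definition of asymptotic validity, the one-step conditional mean, and the use of the threshold to bound wealth before the alarm. What we add is the combination of deflation with the bound on wealth *at* the alarm.

**Betting with estimated quantities.** Asymptotic e-processes [5, 6] formalize approximate validity for sequential tests. Massiani et al. [6] keep errors from compounding by restricting to a slowly growing horizon. Conditional conformal test martingales [7, 8] reuse a fixed reference set and penalize each bet to cover its estimation error. Here the horizon is unrestricted and the bets carry no penalty.

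**Drift and maximal inequalities.** The individual tools we use are classical. Dividing the distance traveled by an upper bound on the drift is the lower-bound half of the additive drift theorem of He and Yao; see the survey [9]. Normalizing by a predictable factor to restore a supermartingale inequality appears in Robbins and Siegmund [10]. Our rate uses a weighted form of the standard exponential-moment bound for maxima; see [11] for related bounds at random indices. We prove the forms we need directly.

## 3 The Deflated Game

We work throughout under the null hypothesis that $X_1,X_2,\dots$ are i.i.d. from an unknown distribution $P$, and write $\mathbb E$ for the null expectation. We first recall the setting of [1] and then state the results. Complete proofs are in Appendix A.

### 3.1 Asymptotic e-detectors from a calibration set

Let $\mathcal C_m=(Z_1,\dots,Z_m)$ be the calibration set. Write $Pf=\int f\,dP$ and $\hat P_mf=\frac1m\sum_{i=1}^m f(Z_i)$, and let

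$$
\mathcal F_t=\sigma(X_1,\dots,X_t),\qquad \mathcal G_{m,t}=\sigma(\mathcal F_t,\mathcal C_m).
$$

At time $t$, the bettor chooses a witness $\hat f_t$ bounded by $B>0$ and a betting fraction $\lambda_t\in[0,1/(2B)]$. The fraction is predictable, meaning $\mathcal G_{m,t-1}$-measurable. Starting from $M_{m,0}=0$, wealth evolves by

$$
M_{m,t}=(1+M_{m,t-1})(1+\lambda_tr_{m,t}),\qquad r_{m,t}=\hat f_t(X_t)-\hat P_m\hat f_t. \tag{1}
$$

For $\alpha\in(0,1)$, the alarm time is $\tau_m=\inf\{t\ge1:M_{m,t}\ge1/\alpha\}$. We set $M_{m,\infty}=0$ in case no alarm occurs.

**Definition 1 (Asymptotic e-detector [1]).** A family of nonnegative processes $(M_{m,t})_t$, each adapted to $(\mathcal G_{m,t})_t$, is an *asymptotic e-detector* if

$$
\limsup_{m\to\infty}\big(\mathbb E[M_{m,\tau_m}]-\mathbb E[\tau_m]\big)\le0. \tag{2}
$$

**Assumption 1.**

- (i) Each witness $\hat f_t$ is $\mathcal F_{t-1}$-measurable, with values in $[-B,B]$.
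- (ii) The witnesses belong to one $P$-Glivenko–Cantelli class $\mathbb F$, so that $\sup_{f\in\mathbb F}|(P-\hat P_m)f|\to0$ in (outer) probability.
- (iii) The points $Z_1,\dots,Z_m$ are i.i.d. from $P$ and independent of the stream.

These are the first three conditions of [1, Assumption 2]. We do not need the fourth, which asks that $\{\tau_m\}_m$ be uniformly integrable. Zhou et al. note that the guarantee is trivial when $\mathbb E[\tau_m]\to\infty$. That observation alone does not remove their condition, since bounded means do not imply uniform integrability.

### 3.2 False-alarm control from deflated wealth

Put $c=1+1/\alpha$. Define the largest calibration error so far and the deflator by

$$
\Delta_{m,t}=\frac1{2B}\max_{1\le s\le t}\big|(P-\hat P_m)\hat f_s\big|\in[0,1],\qquad D_{m,t}=1+c\,\Delta_{m,t}, \tag{3}
$$

with $\Delta_{m,0}=0$. Until the alarm, the expected gain at step $t$ is at most $D_{m,t}$. This leads to the exact e-detector inequality for deflated wealth,

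$$
\mathbb E\left[\frac{M_{m,\tau_m}}{D_{m,\tau_m}}\right]\le\mathbb E[\tau_m]. \tag{4}
$$

The numerator is at most $2c$ and the denominator tends to one in probability. This gives Theorem 1 of [1] with one assumption fewer.

**Theorem 1.** *Suppose Assumption 1 holds. For every $\alpha\in(0,1)$, the detector (1) is an asymptotic e-detector, and $\liminf_{m\to\infty}\mathbb E[\tau_m]\ge1/\alpha$.*

The deflator involves only the witnesses played up to the alarm. We can therefore also drop Condition (ii) and obtain a convergence rate, which [1] leaves unquantified. The proof of Theorem 1 does not use this extension.

**Theorem 2.** *Suppose only Conditions (i) and (iii) hold, and let $\rho_m=\sqrt{\log(4c)/m}$. For every $m\ge1$ and $\alpha\in(0,1)$,*

$$
\mathbb E[M_{m,\tau_m}]-\mathbb E[\tau_m]\le2c^2\rho_m
\qquad\text{and}\qquad
\mathbb E[\tau_m]\ge\frac{1/\alpha}{1+c\rho_m}.
$$

## 4 Discussion

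The proof in [1] splits the wealth into a martingale and a drift. It justifies optional stopping for the martingale, shows that a bound on the accumulated drift is uniformly integrable and converges in probability, and then invokes Vitali's theorem. Deflation replaces these steps with one telescoping inequality, and limits are taken only of bounded random variables.

The resulting guarantee is also easier to apply. A monitoring team does not have to verify any property of the alarm-time distribution. By Theorem 2, it does not have to bound the complexity of the witness class either, which is useful when witnesses are proposed by a language model.

The finite-sample bound holds uniformly over distributions and bettors, but it is close to $1/\alpha$ only when $m$ is large compared with $c^2\log(4c)$. It therefore does not explain the good performance at $m=30$ reported in [1].

### AI use statement

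This paper, including its proofs, was produced by an AI system.

# Supplementary Materials

## A The Deflation Argument and Proofs

We omit the subscript $m$ from $M_t$, $D_t$, $\Delta_t$, $r_t$, $\mathcal G_t$, and $\tau$. Recall that $c=1+1/\alpha$ and $D_t=1+c\Delta_t$.

### A.1 Proof of Theorem 1

*Proof.* Since $|\lambda_tr_t|\le1$, wealth is nonnegative. For $t\le\tau$ we have $1+M_{t-1}\le c$, and hence $M_t\le2c$. Values of $m$ with $\mathbb E[\tau]=\infty$ cannot violate either conclusion, so we may assume $\tau<\infty$ almost surely.

**Deflate.** The observation $X_t$ has law $P$ and is independent of $\mathcal G_{t-1}$. On the event $\{t\le\tau\}\in\mathcal G_{t-1}$, it follows that

$$
\mathbb E[M_t\mid\mathcal G_{t-1}]=(1+M_{t-1})\big(1+\lambda_t(P-\hat P_m)\hat f_t\big)\le M_{t-1}+D_t .
$$

Because $D_t$ is $\mathcal G_{t-1}$-measurable and $D_t\ge D_{t-1}\ge 1$, dividing by it gives

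$$
\mathbb E\left[\mathbf 1\{t\le\tau\}\left(\frac{M_t}{D_t}-\frac{M_{t-1}}{D_{t-1}}\right)\right]\le\mathbb P(t\le\tau).
$$

Summing over $t=1,\dots,n$ yields $\mathbb E[M_{\tau\wedge n}/D_{\tau\wedge n}]\le\mathbb E[\tau]$. Bounded convergence as $n\to\infty$ gives $\mathbb E[M_\tau/D_\tau]\le\mathbb E[\tau]$, which is (4).

**Undo the deflation.** Since $M_\tau\le2c$ and $0\le 1-1/D_\tau\le c\Delta_\tau$,

$$
\mathbb E[M_\tau]-\mathbb E[\tau]\le\mathbb E\big[M_\tau(1-1/D_\tau)\big]\le2c^2\,\mathbb E[\Delta_\tau]. \tag{5}
$$

By Condition (ii), $\Delta_\tau\le\frac1{2B}\sup_{f\in\mathbb F}|(P-\hat P_m)f|$ tends to zero in probability. As $0\le\Delta_\tau\le1$, its mean also tends to zero, which proves (2). Finally, $M_\tau\ge1/\alpha$, so (5) gives $\liminf_m\mathbb E[\tau_m]\ge1/\alpha$. $\square$

### A.2 Proof of Theorem 2

We use Hoeffding's lemma [12]: if $Y$ has mean zero and takes values in an interval of length one, then $\mathbb E[e^{\theta Y}]\le e^{\theta^2/8}$ for every real $\theta$.

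*Proof.* Both bounds are immediate if $\mathbb E[\tau]>2c$, so suppose $\mathbb E[\tau]\le2c$. Inequalities (4) and (5) remain available, because their derivation did not use Condition (ii).

**Calibration error.** Let $\varepsilon_s=(P-\hat P_m)\hat f_s/(2B)$. By Conditions (i) and (iii), given $\mathcal F_{s-1}$ this is an average of $m$ independent centered variables, each confined to an interval of length one. Hoeffding's lemma, applied with both signs, gives

$$
\mathbb E\big[e^{\theta|\varepsilon_s|}\big]\le2e^{\theta^2/(8m)}\qquad(\theta>0).
$$

The maximum defining $\Delta_\tau$ is attained at some $s\le\tau$, so

$$
e^{\theta\Delta_\tau}\le\tau^2\sum_{s\ge1}s^{-2}e^{\theta|\varepsilon_s|}.
$$

Take logarithms and expectations, and apply Jensen's inequality to each of the two terms on the right. Since $\sum_ss^{-2}\le2$,

$$
\theta\,\mathbb E[\Delta_\tau]\le2\log\mathbb E[\tau]+\log4+\frac{\theta^2}{8m}\le2\log(4c)+\frac{\theta^2}{8m}.
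$$

The choice $\theta=4\sqrt{m\log(4c)}$ gives $\mathbb E[\Delta_\tau]\le\rho_m$.

**Conclusion.** The first bound now follows from (5). For the second, combine (4) with $M_\tau\ge1/\alpha$ and Jensen's inequality:

$$
\mathbb E[\tau]\ge\frac1\alpha\,\mathbb E\left[\frac1{D_\tau}\right]\ge\frac{1/\alpha}{\mathbb E[D_\tau]}\ge\frac{1/\alpha}{1+c\rho_m}.\qquad\square
$$
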